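# On the duals of composed optimization problems whose objective and constraints are convex in different coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a composed optimization problem on a compact subset of $\mathbb{R}^n$, $n\ge2$, with continuous inner functions and convex increasing outer functions. The inner functions of the objective become convex after one smooth change of variables, and those of the constraints after another. We ask how good the Fenchel and Fenchel-Lagrange duals can be made by a third. For the Fenchel dual we compute the supremum of the optimal values, and for the Fenchel-Lagrange dual we give a sharp lower bound for it. Suppose that the outer functions are identities and the Lagrange dual has a solution. Then the Fenchel gap can be made arbitrarily small. The Fenchel-Lagrange dual can recover, in the limit, the fraction $1-1/n$ of what is lost by minimizing the two parts of the Lagrangian separately. This fraction is optimal in every dimension $n\ge 2$.

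**Key words** Conjugate duality, Composed functions, Hidden convexity, Change of variables

**AMS subject classification** 49N15, 90C26, 57R52

## 1 Introduction

Many nonconvex problems, geometric programs for example, are convex problems written in unsuitable variables (see [16], and [4] for a topological approach to their Lagrange duals). A weaker situation occurs when the objective is convex in one system of coordinates and the constraints are convex in another. Fatkhullin, He, Lan and Wolf [6] call this hidden convexity under inconsistent transformations and show that such problems are NP-hard.

Wanka, Boţ and Vargyas [15], extending [14], attach to a composed problem a Lagrange dual $(D_L)$, a Fenchel dual $(D_F)$ and a Fenchel-Lagrange dual $(D_{FL})$. They prove that $(D_L)$ and $(D_{FL})$ have the same value for convex data. For problems without outer functions, convexity is relaxed to near convexity in [3]. These hypotheses refer to a single linear structure.

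The values of the primal problem and of $(D_L)$ do not depend on the coordinates. The other two values do, because these duals treat the objective and the constraints separately and couple them by a linear function. This suggests a question which we have not found in the literature. *If each of the two parts is convex in its own coordinates, are there coordinates in which these duals are as good as the Lagrange dual?*

We describe the answer for the problem $\min\{F(x):x\in X,\ G(x)\le0\}$, with $X\subseteq\mathbb{R}^n$ compact, $n\ge2$, and continuous data of this kind. For $(D_F)$ the gap to the primal problem can be made arbitrarily small. For $(D_{FL})$ the answer is no. Suppose that $\bar t$ solves $(D_L)$, and put $a=v(D_L)-\min_XF$ and $b=-\min_X\bar t^TG$. Then the infimum of $v(D_L)-v(D_{FL})$ over all coordinates is at most

$$\inf_{\tau>0}\frac{a+b\tau^n}{1+\tau+\dots+\tau^{n-1}}\ \le\ \frac{a+b}{n}.$$

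The first bound is sharp for all $a,b>0$, even if arbitrary homeomorphisms are admitted as coordinates, and the constant $1/n$ is optimal. The results concern the existence of coordinates and do not provide efficient algorithms.

The dimension enters through a geometric fact. Take an increasing and a decreasing sequence of smoothly embedded balls in $\mathbb{R}^n$, corresponding terms being disjoint. One diffeomorphism can always separate $n-1$ such pairs by parallel hyperplanes, but not always $n$.

The case of one pair follows from the classical disc theorem [8]. It appears in the context of data classification in [17], and linking as an obstruction to separation is used in [9]. Our positive proof borrows the idea of engulfing a set by a cone of one more dimension from Stallings [12] and Connell [5]. Duality with nonlinear coupling functions is classical [11]. A related problem, that of removing critical points by a small perturbation, is solved for surfaces in [1]. We know of no earlier source for the threshold $n-1$ or for the bounds above.

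Section 2 collects the tools, and section 3 writes the duals in new coordinates. Section 4 contains the bounds and the proof of their sharpness. Section 5 treats special cases.

## 2 Preliminaries

Throughout, $n\ge2$ and smooth means $C^\infty$. For an open set $\Omega\subseteq\mathbb{R}^n$, we write $\mathrm{Diff}_c(\Omega)$ for the diffeomorphisms of $\mathbb{R}^n$ that are the identity outside a compact subset of $\Omega$.

**Definition 1** *A change of variables is a smooth diffeomorphism of $\mathbb{R}^n$. A ball is the image of the closed unit ball of $\mathbb{R}^n$ under a smooth embedding into $\mathbb{R}^n$. Euclidean balls are called round. A cell is a nonempty compact set $C$ such that every neighbourhood of $C$ contains a ball with $C$ in its interior.*

**Theorem 1** *(disc theorem, cf. [8] and Theorem 3.1 in Chapter 8 of [7]) Let $\Omega\subseteq\mathbb{R}^n$ be open and connected, and let $0\le r\le n$. Let $e,e'$ be smooth embeddings of the closed unit ball of $\mathbb{R}^r$ into $\Omega$, both orientation preserving if $r=n$. Then $\Theta\circ e=e'$ for some $\Theta\in\mathrm{Diff}_c(\Omega)$.*

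In particular, $\mathrm{Diff}_c(\Omega)$ acts transitively on the points and on the balls of $\Omega$.

**Proposition 1**

*(a) Compact star-shaped sets, their images under changes of variables, and balls are cells.*

*(b) Let finitely many disjoint cells lie in a connected open set $\Omega$. Then their complement in $\Omega$ is connected, and some ball in $\Omega$ contains all of them in its interior.*

*(c) Let finitely many balls be given, each in the interior of the next. Then a change of variables maps them onto round balls about $0$ with any prescribed strictly increasing radii.*

*Proof* (a) Let $C$ be star-shaped about $0$ and let $W\supseteq C$ be open. Take a smooth $\chi\ge0$ with compact support in $W$ and $\chi=1$ on $C$. The flow of $-\chi(x)x$ carries $C$ into the interior of a small round ball in $W$. The preimage of this ball is the required one. Changes of variables preserve cells, and balls are images of round balls by Theorem 1.

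(b) Removing a ball leaves $\Omega$ connected, because by Theorem 1 we may take the ball to be round. Any two points outside a cell lie outside some ball around it. The first claim follows by induction.

For two cells $C_1,C_2$, choose disjoint balls $B_1,B_2\subseteq\Omega$ containing them in their interiors. Some $\Theta\in\mathrm{Diff}_c(\Omega\setminus C_1)$ maps $B_2$ into $\operatorname{int}B_1\setminus C_1$, and $\Theta^{-1}(B_1)$ is as required. In general, merge two cells within the complement of the others and repeat.

(c) Apply Theorem 1 to the largest ball, then to the next one inside the interior of the round ball obtained, and so on. □

**Definition 2** *For $a,b\ge0$ and $\tau>0$ let*

$$\kappa_n(a,b;\tau)=\frac{a+b\tau^n}{1+\tau+\dots+\tau^{n-1}},\qquad \kappa_n(a,b)=\inf_{\tau>0}\kappa_n(a,b;\tau).$$

**Proposition 2** *One has $\kappa_n(a,b)\le\min\{a,(a+b)/n\}$ and $\kappa_n(n+1,n-1)=2$. If $a+b>0$ and $\tau>0$, there are numbers $-a=\alpha_0<\alpha_1<\dots<\alpha_n=b$ with*

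$$\alpha_{i-1}-\tau\alpha_i=-\kappa_n(a,b;\tau),\qquad i=1,\dots,n.\tag{1}$$

*Proof* The inequality follows from $\tau\to0$ and $\tau=1$. Summing $\tau^i\le(1-i/n)+(i/n)\tau^n$ over $0\le i<n$ gives $\kappa_n(n+1,n-1;\tau)\ge2$, with equality at $\tau=1$.

Choose the differences $\alpha_i-\alpha_{i-1}$ proportional to $\tau^{-i}$. Then $\alpha_{i-1}-\tau\alpha_i$ does not depend on $i$. Multiplying by $\tau^{i-1}$ and summing gives $\alpha_0-\tau^n\alpha_n=-(a+b\tau^n)$, and (1) follows. □

## 3 The composed problem and its duals in new coordinates

Let $X\subseteq\mathbb{R}^n$ be compact, and let $F:X\to\mathbb{R}^m$ and $G:X\to\mathbb{R}^l$ be continuous. Let $f:\mathbb{R}^m\to\mathbb{R}$ and the components of $g:\mathbb{R}^l\to\mathbb{R}^k$ be convex and componentwise increasing. The primal problem is

$$(P)\qquad\min_{x\in\mathcal A}f(F(x)),\qquad\mathcal A=\{x\in X:g(G(x))\le0\}\neq\emptyset .$$

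We call it *ordinary* if $m=1$, $l=k$, and $f$ and $g$ are identity maps. Our hypothesis of separate convexity is the following.

$(SC)$ *There are changes of variables $h'$ and $h''$ such that $h'(X)$ and $h''(X)$ are convex sets, and all $F_i\circ(h')^{-1}$ and $G_j\circ(h'')^{-1}$ are convex functions.*

A homeomorphism $h$ of $\mathbb{R}^n$ turns $(P)$ into an equivalent problem with data $h(X)$, $F\circ h^{-1}$, $G\circ h^{-1}$, $f$, $g$. We write down its three duals from [15].

### 3.1 The Lagrange dual

This dual does not depend on $h$:

$$(D_L)\qquad\sup_{t\in\mathbb{R}^k_+}\ \min_{X}\,(f\circ F+t^Tg\circ G).$$

### 3.2 The Fenchel dual

$$(D_F^h)\qquad\sup_{p\in\mathbb{R}^n,\,q\in\mathbb{R}^m}\Big\{-f^*(q)+\min_X(q^TF-p^Th)+\min_{\mathcal A}p^Th\Big\}.$$

We denote by $V_F$ the supremum of $v(D_F^h)$ over all changes of variables $h$.

### 3.3 The Fenchel-Lagrange dual

Let $\Lambda$ be the set of $\lambda=(q,q',t)\in\mathbb{R}^m\times\mathbb{R}^l\times\mathbb{R}^k_+$ for which $f^*(q)$ and $(t^Tg)^*(q')$ are finite. Then $q\ge0$ and $q'\ge0$, since $f$ and $t^Tg$ are increasing ([15], Proposition 1). Put

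$$\varphi_\lambda=q^TF-f^*(q),\qquad\psi_\lambda=q'^TG-(t^Tg)^*(q').$$

The dual reads

$$(D^h_{FL})\qquad\sup_{p\in\mathbb{R}^n,\,\lambda\in\Lambda}\Big\{\min_X(\varphi_\lambda-p^Th)+\min_X(\psi_\lambda+p^Th)\Big\},$$

and $V_{FL}$ is the supremum of $v(D^h_{FL})$ over all changes of variables.

We compare it with a dual of a standard type (cf. [2]) which conjugates only the outer functions:

$$(D_C)\qquad\sup_{\lambda\in\Lambda}\ \min_X(\varphi_\lambda+\psi_\lambda).$$

For ordinary problems $\varphi_\lambda=F$ and $\psi_\lambda=t^TG$, so that $(D_C)$ is $(D_L)$.

## 4 The best values of the dual problems

### 4.1 The general case

**Proposition 3** *For every homeomorphism $h$ of $\mathbb{R}^n$,*

$$v(D^h_{FL})\le v(D_C)\le v(D_L)\le v(P),\qquad v(D^h_{FL})\le v(D^h_F)\le v(P).$$

*Proof* A sum of minima is at most the minimum of the sum. Young's inequality gives $\varphi_\lambda\le f\circ F$ and $\psi_\lambda\le t^Tg\circ G$. In particular $\psi_\lambda\le0$ on $\mathcal A$. All the inequalities follow. □

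If $(SC)$ holds with $h'=h''$, Theorem 3 of [15] gives $v(D_{FL}^{h'})=v(D_C)=v(D_L)$. We now allow $h'\ne h''$.

### 4.2 Separation of $n-1$ pairs of cells

**Theorem 2** *Let $1\le N\le n-1$. Let $K_1\subseteq\dots\subseteq K_N$ and $L_1\supseteq\dots\supseteq L_N$ be cells with $K_j\cap L_j=\emptyset$ for all $j$. Then there is a change of variables $h$ whose last component satisfies $h_n<j$ on $K_j$ and $h_n>j$ on $L_j$ for all $j$.*

*Proof* Enlarge $K_N,\dots,K_1$, in this order, to balls that still miss the corresponding $L_j$ and satisfy $K_j\subseteq\operatorname{int}K_{j+1}$. By Proposition 1(c) we may assume that they are round balls about $0$.

Let $\varrho=\{-se_n:s\ge0\}$. By a *star* we mean a set $S^0\cup\varrho$ with $S^0$ compact and star-shaped about $0$.

*Step 1.* Put $C_0=\emptyset$. For $j=1,\dots,N$ we construct a star $S_j$ and $w_j\in\mathrm{Diff}_c(\mathbb{R}^n)$ such that $C_j=w_j^{-1}(S_j)$ has these properties:

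- $K_j\cup C_{j-1}\subseteq C_j$ and $C_j\cap L_j=\emptyset$;
- $C_j\setminus K_j$ is covered by finitely many smooth images of $\mathbb{R}^j$.

Let
$$S_j=\varrho\cup\{sx:\ 0\le s\le1,\ x\in K_j\cup C_{j-1}\}.$$
This is a star, because $C_{j-1}$ is closed and $C_{j-1}\setminus\varrho$ is bounded. The set $S_j\setminus K_j$ lies in $\varrho\cup[0,1]\cdot(C_{j-1}\setminus K_{j-1})$. Hence it is covered by finitely many smooth images of $\mathbb{R}^j$. Since $j<n$, it has measure zero.

The cell $L_j$ misses the closed set $K_j\cup C_{j-1}$, so some ball $B\supseteq L_j$ misses it too. The open set $\operatorname{int}B\setminus S_j$ is nonempty and contains a round ball $B'$. By Theorem 1, some $w_j\in\mathrm{Diff}_c(\mathbb{R}^n\setminus(K_j\cup C_{j-1}))$ maps $B$ onto $B'$. Both properties follow.

*Step 2.* Let $W\supseteq C_j$ be open, and let $O$ be an open set with $\varrho\setminus O$ bounded. We claim that $\Theta(C_j)\subseteq O$ for some $\Theta\in\mathrm{Diff}_c(W)$.

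After conjugating by $w_j$ we may assume that $C_j=S^0\cup\varrho$ is a star. Choose $R>0$ with $-se_n\in O$ for all $s\ge R$. Take a smooth $\chi\ge0$ with compact support in $W$ that equals $1$ on $S^0\cup\{-se_n:0\le s\le R\}$.

The time-$R$ map $\Theta_1$ of the field $-\chi e_n$ sends $\varrho$ into $O$. The time-$s$ map $\Theta_2$ of the field $-\chi(x)x$ sends $\varrho$ into $\varrho$ and $S^0$ onto $e^{-s}S^0$. For large $s$ the latter set lies in the neighbourhood $\Theta_1^{-1}(O)$ of $0$. Take $\Theta=\Theta_1\circ\Theta_2$.

*Step 3.* Starting with $h^{N+1}=\mathrm{id}$, we construct $h^N,\dots,h^1\in\mathrm{Diff}_c(\mathbb{R}^n)$ such that

$$h^j_n<i\ \text{ on }C_i,\qquad h^j_n>i\ \text{ on }L_i\qquad(j\le i\le N).\tag{2}$$

Let $E=\mathbb{R}^n$ if $j=N$, and $E=\{x_n<j+1\}$ otherwise. The set $M=(h^{j+1})^{-1}(E)$ contains $C_j$. By flowing in the direction $e_n$ we find $u\in\mathrm{Diff}_c(E)$ that maps the compact set $h^{j+1}(L_j)$ into $\{x_n>j\}$.

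Put $\bar h=u\circ h^{j+1}$. Apply Step 2 with $W=M\setminus L_j$ and $O=\{\bar h_n<j\}$, and let $h^j=\bar h\circ\Theta$. Then (2) holds for $i=j$. It persists for $i>j$, because $h^j(M)=E$ and $h^j=h^{j+1}$ outside $M$. Finally take $h=h^1$. □

**Proposition 4** *Let the cells of Theorem 2 lie in $X$, and let $\alpha_0<\dots<\alpha_N$ and $\varepsilon>0$. Then the last component $\ell$ of some change of variables satisfies*

$$\alpha_0\le\ell\le\alpha_N\ \text{on }X,\qquad\ell\le\alpha_{j-1}+\varepsilon\ \text{on }K_j,\qquad\ell\ge\alpha_j-\varepsilon\ \text{on }L_j .$$

*Proof* We may assume that $2\varepsilon<\alpha_j-\alpha_{j-1}$ for all $j$. Take $h$ from Theorem 2. By compactness there are $R>N+1$ and $0<\eta<1/2$ with $|h_n|\le R$ on $X$, $h_n\le j-\eta$ on $K_j$ and $h_n\ge j+\eta$ on $L_j$. Choose an increasing diffeomorphism $\theta$ of $\mathbb{R}$ with
$$\theta(-R)=\alpha_0,\quad\theta(j-\eta)=\alpha_{j-1}+\varepsilon,\quad\theta(j+\eta)=\alpha_j-\varepsilon,\quad\theta(R)=\alpha_N.$$
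Replace $h_n$ by $\ell=\theta\circ h_n$. □

### 4.3 The values $V_F$ and $V_{FL}$

For the Fenchel dual one pair of cells is enough.

**Theorem 3** *Under $(SC)$ it holds*

$$V_F=\sup_{q}\Big\{-f^*(q)+\min_{\mathcal A}q^TF\Big\}=\min\{f(y):y\in\operatorname{conv}F(\mathcal A)\}.$$

*Proof* The second equality is Fenchel's duality theorem ([10], Theorem 31.1). In the first, "$\le$" follows from $\mathcal A\subseteq X$.

Let $f^*(q)$ be finite, so that $q\ge0$. Put $\alpha_0=\min_Xq^TF$ and $\alpha_1=\min_{\mathcal A}q^TF$. If $\alpha_0=\alpha_1$, take $p=0$. Otherwise let $0<\varepsilon<\alpha_1-\alpha_0$. The sets $K_1=\{x\in X:q^TF(x)\le\alpha_1-\varepsilon\}$ and $L_1=\mathcal A$ are disjoint. They are cells, because $h'(K_1)$ and $h''(L_1)$ are compact and convex.

Proposition 4 gives $\ell$ with $q^TF-\ell\ge-\varepsilon$ on $X$ and $\ell\ge\alpha_1-\varepsilon$ on $\mathcal A$. Taking $p=e_n$ yields $V_F\ge-f^*(q)+\alpha_1-2\varepsilon$. □

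For the Fenchel-Lagrange dual we use all $n-1$ pairs, and we also rescale the multiplier.

**Theorem 4** *Assume $(SC)$. For $\lambda\in\Lambda$ put*

$$d=\min_X(\varphi_\lambda+\psi_\lambda),\qquad a=\max\Big\{0,\ d-\min_X\varphi_\lambda\Big\},\qquad b=-\min_X\psi_\lambda .$$

*Then $b\ge0$ and $V_{FL}\ge d-\kappa_n(a,b)$. In particular, if $\lambda$ solves $(D_C)$, then*

$$0\le v(D_C)-V_{FL}\le\kappa_n(a,b)\le\frac{a+b}{n}.$$

*Proof* We have $b\ge0$ because $\psi_\lambda\le0$ on $\mathcal A$. For $\tau\ge0$ the triple $(q,\tau q',\tau t)$ belongs to $\Lambda$, and its two functions are $\varphi_\lambda$ and $\tau\psi_\lambda$. If $a=0$, the choice $\tau=0$, $p=0$ gives $V_{FL}\ge d$.

Let $a>0$, and write $\varphi=\varphi_\lambda-d$ and $\psi=\psi_\lambda$. Then $\varphi+\psi\ge0$, $\min_X\varphi=-a$ and $\min_X\psi=-b$. Fix $\tau>0$, take the $\alpha_i$ from Proposition 2, and let $0<\varepsilon<\alpha_1-\alpha_0$. For $1\le j\le n-1$ put

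$$K_j=\{x\in X:\varphi(x)\le\alpha_j-\varepsilon\},\qquad L_j=\{x\in X:\psi(x)\le-\alpha_j\}.$$

These sets are nonempty, and they are cells by $(SC)$. Moreover $K_j\cap L_j=\emptyset$, since $\varphi+\psi\ge0$. Take $\ell$ from Proposition 4, and put $K_n=L_0=X$.

Let $x\in X$. If $j\ge1$ is the least index with $x\in K_j$, then $\varphi(x)\ge\alpha_{j-1}-\varepsilon$ and $\ell(x)\le\alpha_{j-1}+\varepsilon$. If $i\le n-1$ is the greatest index with $x\in L_i$, then $\psi(x)\ge-\alpha_{i+1}$ and $\ell(x)\ge\alpha_i-\varepsilon$. By (1),

$$\min_X(\varphi-\ell)+\min_X(\tau\psi+\ell)\ge-\kappa_n(a,b;\tau)-3\varepsilon .$$

Hence $V_{FL}\ge d-\kappa_n(a,b;\tau)-3\varepsilon$. Let $\varepsilon\to0$ and optimize over $\tau$. □

### 4.4 An obstruction for $n$ pairs

A sharp example has to defeat all multipliers at once. We therefore build many inseparable systems of $n$ pairs into the same two sequences of balls.

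**Theorem 5** *Let $\{1,\dots,N\}$ be partitioned into blocks of $n-1$ elements. There are balls $K_0,\dots,K_N$ and $L_0,\dots,L_N$ in $\mathbb{R}^n$ with the following properties.*

*(a) $K_j\cap L_j=\emptyset$ for all $j$. For $j\ge1$ one has $K_{j-1}\subseteq\operatorname{int}K_j$, $L_j\subseteq\operatorname{int}L_{j-1}$ and $K_j\cap L_{j-1}\ne\emptyset$.*

*(b) Let $\{j_1<\dots<j_{n-1}\}$ be a block, and put $j_0=0$ and $j_n=N+1$. Let $\ell=p^Th$, where $p\in\mathbb{R}^n$ and $h$ is a homeomorphism of $\mathbb{R}^n$. Then for some $i\in\{1,\dots,n\}$,*

$$\max_{K_{j_{i-1}}}\ell\ \ge\ \min_{L_{j_i-1}}\ell .$$

With a single block, this shows that Theorem 2 fails for $n$ pairs.

*Proof* We construct balls $B_0,\dots,B_N$ in $\mathbb{R}^n\setminus\{0\}$, each in the interior of the next, and radii $R_0<\dots<R_N$. They will satisfy $B_j\subseteq U_j:=\{\|x\|<R_j\}$ and $B_j\not\subseteq U_{j-1}$. With the inversion $\iota(x)=x/\|x\|^2$ we then put

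$$K_j=\iota(B_j),\qquad L_j=\{\|x\|\le1/R_j\}.$$

This gives (a).

*The construction.* A *flat* is the image of an affine subspace under a change of variables. Start with any ball $B_0$ missing $0$ and any $U_0\supseteq B_0$.

After stage $j$, a block is called *active* if $j_{i-1}\le j<j_i$ for some $i$ with $2\le i\le n-1$. Such a block carries a flat $\Pi_i$ of codimension $i$ and a compact set $Z_i$ disjoint from $\Pi_i$. We maintain that the flats of the active blocks are pairwise disjoint and miss $B_j\cup\{0\}$.

At stage $j\ge1$, consider the block containing $j$, say $j=j_i$. Let $Y$ be the union of the flats of the other active blocks. These are closed submanifolds of codimension at least $2$, so removing them does not disconnect any connected open set.

(i) If $i=1$, we first have to define $\Pi_1$ and $Z_1$. Use coordinates that fix $0$ and in which $B_{j-1}$ is round. The directions of the rays from $0$ that meet $Y$ form a null set. Hence some ray from $0$ misses $B_{j-1}\cup Y$, and we may take it to be $\{(s,0):s\ge0\}\subseteq\mathbb{R}\times\mathbb{R}^{n-1}$.

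For small $\eta>0$ and a sufficiently small smooth function $\rho>0$, the function
$$z(s,\xi)=s+\eta-\|\xi\|^2/\rho(s)^2$$
is negative on the closed set $B_{j-1}\cup Y$. It is positive at $0$. The map $(s,\xi)\mapsto(\xi/\rho(s),z(s,\xi))$ is a change of variables, so $\Pi_1=\{z=0\}$ is a flat. Let $Z_1$ be the union of $B_0$ and a small ball about $0$ on which $z>0$.

(ii) For any $i$, choose global coordinates $(y,z)\in\mathbb{R}^{n-i}\times\mathbb{R}^i$ with $\Pi_i=\{z=0\}$. Choose $R$ with $U_{j-1}\subseteq\{\|y\|<R\}$. Then choose $r>0$ so small that the cylinder $\{\|y\|\le R+2,\ \|z\|\le2r\}$ misses $Z_i\cup B_{j-1}\cup Y\cup\{0\}$. Here $0$ still denotes the original origin. Put

$$Q=\{\|y\|\le R,\ \|z\|\le2r\},\qquad E=\{\|y\|\le R,\ r\le\|z\|\le2r\}.$$

Let $T$ be the union of the segments, in these coordinates, from the apex $((R+2)e_1,0)$ to the points of $E$. The sets $Q$ and $T$ are cells in the cylinder, and $T$ is contractible. Moreover $T$ meets $\Pi_i$ only at its apex. Therefore

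$$\Pi_{i+1}=\{y_1=R+1,\ z=0\}\subseteq\Pi_i\qquad\text{and}\qquad Z_{i+1}=Q\cup T$$

are disjoint.

(iii) If $i\le n-2$, put $T'=T$ and $\Omega=\mathbb{R}^n\setminus(Y\cup\Pi_{i+1}\cup\{0\})$.

If $i=n-1$, then $\Pi_n$ is a point. This point and $0$ lie in $\mathbb{R}^n\setminus(Y\cup B_{j-1}\cup Q)$, which is connected by Proposition 1(b). Choose a diffeomorphism $\Theta$, compactly supported in this set, that maps the point $\Pi_n$ to $0$. Put $T'=\Theta(T)$ and $\Omega=\mathbb{R}^n\setminus(Y\cup\{0\})$.

In both cases $B_{j-1}$ and $T'$ are disjoint cells in the connected open set $\Omega$. By Proposition 1(b) there is a ball $B_j\subseteq\Omega$ whose interior contains both of them and a further point outside $U_{j-1}$. Choose $R_j>R_{j-1}$ with $B_j\subseteq U_j$. This completes stage $j$.

*Proof of (b).* Suppose that the inequality fails for every $i$. Then $p\ne0$. Put

$$H_i=\iota\Big(\Big\{\ell<\min_{L_{j_i-1}}\ell\Big\}\Big),\qquad i=1,\dots,n.$$

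Each $H_i$ is homeomorphic to an open half-space, hence contractible. It has $0$ in its closure, since the set inverted is unbounded. Moreover

$$H_1\subseteq\dots\subseteq H_n,\qquad B_{j_{i-1}}\subseteq H_i\subseteq U_{j_i-1}\setminus\{0\}.\tag{3}$$

We use reduced singular homology. For $1\le i\le n-1$ we find an $(i-1)$-cycle $\zeta_i$ in $H_i\cap Z_i$ that does not bound in $\mathbb{R}^n\setminus\Pi_i$. For $\zeta_1$, take the difference of a point of $B_0$ and a point of $H_1$ close to $0$.

Given $\zeta_i$, we use the notation of stage $j_i$. By (3), $H_i\subseteq\{\|y\|<R\}$, and so $\zeta_i$ lies in $\{\|z\|>2r\}$. It bounds a chain in $H_i$. After subdivision we can write
$$\zeta_i=\partial c_0+\partial c_1,$$
with $c_0$ in $H_i\cap\{\|z\|<2r\}$ and $c_1$ in $H_i\cap\{\|z\|>r\}$. Then $c_0$ lies in $Q$, and the cycle $\partial c_0$ lies in $E$. This cycle is homologous to $\zeta_i$ in $\mathbb{R}^n\setminus\Pi_i$.

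Since $E\subseteq T$ and $T$ is contractible, $\partial c_0=\partial c_2$ for some chain $c_2$ in $T$. Put $\zeta_{i+1}=c_0-c_2$, an $i$-cycle in $(H_i\cap Q)\cup T$. Consider the open sets

$$O_1=\mathbb{R}^n\setminus\{z=0,\ y_1\ge R+1\}\supseteq Q,\qquad O_2=\mathbb{R}^n\setminus\{z=0,\ y_1\le R+1\}\supseteq T.$$

Their union is $\mathbb{R}^n\setminus\Pi_{i+1}$ and their intersection is $\mathbb{R}^n\setminus\Pi_i$. The Mayer-Vietoris boundary map sends $[\zeta_{i+1}]$ to $[\partial c_0]=[\zeta_i]\ne0$. Hence $\zeta_{i+1}$ does not bound in $\mathbb{R}^n\setminus\Pi_{i+1}$.

If $i\le n-2$, then $T\subseteq B_{j_i}\subseteq H_{i+1}$. Thus $\zeta_{i+1}$ lies in $H_{i+1}\cap Z_{i+1}$, and the induction continues.

If $i=n-1$, the cycle $\Theta_*\zeta_n$ does not bound in $\mathbb{R}^n\setminus\{0\}$. As $\Theta$ fixes $Q$ pointwise, this cycle lies in $H_{n-1}\cup T'\subseteq H_n$. But $H_n$ is a contractible subset of $\mathbb{R}^n\setminus\{0\}$, a contradiction. □

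### 4.5 Sharpness of the bound

**Theorem 6** *Let $a,b,\varepsilon>0$. There is an ordinary problem with one constraint, on a round ball $X\subseteq\mathbb{R}^n$, with the following properties.*

*(a) $F=\|h'\|^2-a$ and $G=\|h''\|^2-b$, where $h'$ and $h''$ are changes of variables mapping $X$ onto a round ball about $0$. In particular $(SC)$ holds, $\min_XF=-a$ and $\min_XG=-b$.*

*(b) On $X$ one has $F+G\ge0$, $F\le b+\varepsilon$ and $G\le a+\varepsilon$. Moreover $0\le v(D_L)\le v(P)\le\varepsilon$.*

*(c) $v(D^h_{FL})\le-\kappa_n(a,b)+\varepsilon$ for every homeomorphism $h$ of $\mathbb{R}^n$.*

For this problem, Theorem 4 with $t=1$ gives $V_{FL}\ge d-\kappa_n(a+d,b)\ge-\kappa_n(a,b)$, where $d=\min_X(F+G)\ge0$. So that bound is attained up to $\varepsilon$.

*Proof* Put $\tau_1=(a+b+1)/b$. Choose $0<\delta\le\min\{1,b/4\}$ with $3\delta(1+\tau_1)\le\varepsilon$. Then also $6\delta\le\varepsilon$.

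Choose finitely many strictly increasing $(n-1)$-tuples in $(-a,b)$ such that every nondecreasing $(n-1)$-tuple in $[-a,b]$ is within $\delta$ of one of them in the maximum norm. We can arrange that all entries of all the tuples are distinct. List the entries as $\gamma_1<\dots<\gamma_N$, and put $\gamma_0=-a$ and $\gamma_{N+1}=b$. By considering constant tuples we see that $\gamma_{j+1}-\gamma_j\le2\delta$ for all $j$.

The tuples partition $\{1,\dots,N\}$ into blocks. Take the balls of Theorem 5, and a round ball $X$ containing all of them in its interior. By Proposition 1(c) we can choose $h'$ and $h''$ that map $X$ onto the round ball of radius $\sqrt{a+b+\delta}$ about $0$, and for which

$$K_j=\{F\le\gamma_{j+1}\},\qquad L_j=\{G\le-\gamma_j\},\qquad j=0,\dots,N.$$

This gives (a), as well as $F\le b+\delta$ and $G\le a+\delta$ on $X$.

If $\gamma_j\le F(x)\le\gamma_{j+1}$, then $x\in K_j$. Hence $x\notin L_j$, and $G(x)>-\gamma_j\ge-F(x)$. If $F(x)>b$, then $G(x)\ge-b>-F(x)$. Thus $F+G\ge0$ and $v(D_L)\ge0$.

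Let $j$ be least with $\gamma_{j-1}\ge0$. Then $\gamma_j<4\delta\le b$, so $j\le N$. A point of $K_j\cap L_{j-1}$ is feasible, and its objective value is at most $\gamma_{j+1}<6\delta$. This proves (b).

For (c), let $\ell=p^Th$ and $\tau\ge0$, and let
$$\omega=\min_X(F-\ell)+\min_X(\tau G+\ell)$$
be the dual objective value. Then

$$\omega\le F(x)+\tau G(x')\qquad\text{whenever }x,x'\in X\text{ and }\ell(x)\ge\ell(x').\tag{4}$$

If $\tau=0$, let $x=x'$ minimize $F$. If $\tau\ge\tau_1$, let $x=x'$ minimize $G$. In both cases $\omega\le-a\le-\kappa_n(a,b)$.

If $0<\tau<\tau_1$, take the $\alpha_i$ from Proposition 2. Some block satisfies $|\gamma_{j_i}-\alpha_i|\le\delta$ for $i=0,\dots,n$. Theorem 5 provides an index $i$ and points $x\in K_{j_{i-1}}$ and $x'\in L_{j_i-1}$ with $\ell(x)\ge\ell(x')$. They satisfy
$$F(x)\le\gamma_{j_{i-1}+1}\le\alpha_{i-1}+3\delta,\qquad G(x')\le-\gamma_{j_i-1}\le-\alpha_i+3\delta.$$
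By (4) and (1),

$$\omega\le-\kappa_n(a,b;\tau)+3\delta(1+\tau)\le-\kappa_n(a,b)+\varepsilon .\qquad\square$$

## 5 Special cases

### 5.1 The ordinary problem

**Theorem 7** *Let $(P)$ be ordinary and satisfy $(SC)$. Then $V_F=v(P)$. If $\bar t$ solves $(D_L)$, and $a=v(D_L)-\min_XF$ and $b=-\min_X\bar t^TG$, then*

$$0\le v(D_L)-V_{FL}\le\kappa_n(a,b)\le\frac{a+b}{n}.$$

*For every $n\ge2$, $\kappa_n$ is the smallest continuous function on $(0,\infty)^2$ that bounds $v(D_L)-V_{FL}$ for all such problems, and $1/n$ cannot be replaced by a smaller constant.*

*Proof* The equality and the inequalities are Theorems 3 and 4. The function $\kappa_n$ is concave, hence continuous on $(0,\infty)^2$.

In the problems of Theorem 6, the Lagrange dual function is nonnegative at $t=1$. By evaluating at the minimizers of $F$ and $G$, it is at most
$$\min\{-a+t(a+\varepsilon),\ b+\varepsilon-tb\}.$$
So an optimal $\bar t$ exists, and $\bar t\to1$ as $\varepsilon\to0$. The two parameters of these problems therefore tend to $a$ and $b$, while $v(D_L)-V_{FL}\ge\kappa_n(a,b)-\varepsilon$. For the last claim take $(a,b)=(n+1,n-1)$ and use Proposition 2. □

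Here $a+b$ is the loss incurred by minimizing $F$ and $\bar t^TG$ separately. In the plane, $\kappa_2(a,b)=2\big(\sqrt{b(a+b)}-b\big)$.

*Remark 1* Convexity of the objective alone is not enough. Let $X=\{\|x\|^2\le2\}$, $F=\|x\|^2$ and $G=1-\|x\|^2$. Then $v(D_L)=\bar t=a=b=1$. Every $p^Th$ is constant or an open map, so it attains its minimum over $X$ at a boundary point $x'$. Now (4) with $x=0$ gives $V_{FL}\le0$, although $\kappa_n(1,1)<1$.

### 5.2 A nonlinear outer function

In Theorem 4 one cannot replace $(D_C)$ by $(D_L)$. Let $X$ be a large disc in $\mathbb{R}^2$, $F(x)=x$, $f(y)=\max\{y_1,y_2\}$, and let $g$ be the identity. Let $\mathcal A$ be the arc of the unit circle in the first quadrant. By Theorem 1, some $h''\in\mathrm{Diff}_c(\operatorname{int}X)$ maps $\mathcal A$ onto a segment. Put $G(x)=\operatorname{dist}(h''(x),h''(\mathcal A))$.

Then $(SC)$ holds, and $b=0$ for every $\lambda$. Since $\kappa_2(a,0)=0$, Theorem 4 gives $V_{FL}=v(D_C)$. This value is at most $V_F=1/2$, by Theorem 3. On the other hand, letting $t\to\infty$ shows that $v(D_L)=v(P)=1/\sqrt2$.

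### 5.3 Polynomial changes of variables

**Proposition 5** *The values $V_F$ and $V_{FL}$ are unchanged if $h$ ranges only over polynomial maps with polynomial inverse.*

*Proof* The dual objectives depend on $(p,h)$ only through $p^Th|_X$, and they are continuous in it for the uniform norm. Let $p\ne0$. After composing $h$ with a linear map, we may assume that $p=e_n$ and that $h$ preserves orientation. By Theorem 1 we may also assume that $h\in\mathrm{Diff}_c(\mathbb{R}^n)$. Put

$$\Psi(y)=\Big(\int_0^{y_1}\det D(h^{-1})(s,y_2,\dots,y_n)\,ds,\ y_2,\dots,y_n\Big).$$

Then $\Psi\circ h$ is a change of variables with Jacobian determinant $1$ and last component $h_n$. By Lemma 2 of [13], every such map is a uniform limit on compact sets of compositions of polynomial Hénon-like maps. These have polynomial inverses. □

## References

1. Bauer U, Lange C, Wardetzky M (2012) Optimal topological simplification of discrete functions on surfaces. Discrete and Computational Geometry 47:347-377
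2. Boţ RI (2010) Conjugate duality in convex optimization. Springer, Berlin
3. Boţ RI, Kassay G, Wanka G (2005) Strong duality for generalized convex optimization problems. Journal of Optimization Theory and Applications 127:45-70
4. Chandrasekaran V, Duff T, Rodriguez JI, Shu K (2025) Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112
5. Connell EH (1963) Approximating stable homeomorphisms by piecewise linear ones. Annals of Mathematics 78:326-338
6. Fatkhullin I, He N, Lan G, Wolf F (2025) Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626
7. Hirsch MW (1976) Differential topology. Springer, New York
8. Palais RS (1960) Extending diffeomorphisms. Proceedings of the American Mathematical Society 11:274-277
9. Ren J, Lim LH (2026) Low-dimensional topology of deep neural networks. arXiv:2606.31856
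10. Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton
11. Rubinov A (2000) Abstract convexity and global optimization. Kluwer, Dordrecht
12. Stallings J (1962) The piecewise-linear structure of Euclidean space. Proceedings of the Cambridge Philosophical Society 58:481-488
13. Turaev D (2010) Maps close to identity and universal maps in the Newhouse domain. arXiv:1009.0858; published in Communications in Mathematical Physics 335 (2015)
14. Wanka G, Boţ RI (2002) On the relations between different dual problems in convex mathematical programming. In: Operations Research Proceedings 2001. Springer, Berlin, pp. 255-262
15. Wanka G, Boţ RI, Vargyas E (2007) On the relations between different duals assigned to composed optimization problems. Mathematical Methods of Operations Research, doi:10.1007/s00186-007-0169-6
16. Xia Y (2019) A survey of hidden convex optimization. arXiv:1902.10921
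17. Yang XS, Zhou X, Zhou Q (2026) Relocation of compact sets in $\mathbb{R}^n$ by diffeomorphisms and linear separability of datasets in $\mathbb{R}^n$. arXiv:2604.21393
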